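# Release Gradients Certify Tamper Resistance on an Entire Rescaling Orbit, and Width Erodes It Quadratically

Claude

*Autonomous unpublished manuscript*

## Abstract

How slow is the fastest function-preserving rescaling of a released model? This quantity, the orbit ceiling, limits every rescaling-invariant certificate of tamper resistance. We bound it from below by weighting each required parameter displacement with the gradient at release. The bound is invariant, and it remains valid during feature learning under a sufficient-decrease rule. We then determine the ceiling for zero-information releases. With $m$ Gaussian features, $n$ attack examples and condition number $\kappa$, its worst-case order is $\kappa(n/m)^2$ up to logarithms, and it falls to one step at width of order $n\sqrt\kappa$. The certificate attains this order. For nonnegative features, a constant output outside the label range prevents the collapse. Two ReLU releases with zero information and identical Jacobians can therefore have ceilings $1$ and $\Omega(n/d)$ in input dimension $d$.

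## 1 Introduction

An attacker who holds a model's weights can rescale them before fine-tuning. The function is unchanged, but gradient descent follows a different path (Neyshabur et al., 2015; Dinh et al., 2017). Rosati et al. (2026b) deduce that an invariant certificate of recovery time cannot exceed the recovery time of the fastest representative of the orbit. They give a scalar example in which this ceiling is one step, and observe that a certificate remains possible when all representatives are slow. They do not determine when that happens.

We ask how high the ceiling is for their own construction of capability removal, which keeps the backbone, zeroes the head and outputs a constant $u$. The attacker has one scale per neuron and may tune all of them to the attack labels. The defender has only the choice of $u$, which affects neither the information content nor the Jacobian.

Earlier work addresses neighboring questions. Symmetries have been used to accelerate training (Zhao et al., 2024; Lebeurrier et al., 2026) and to slow it (Rosati et al., 2026a). Sareen et al. (2026) show that the symmetries of a wider network give access to better-conditioned minima. Leroy et al. (2026) prove a speed limit for gradient flow in terms of neuron imbalance, a quantity that rescaling changes. Optimal diagonal preconditioning minimizes a condition number (Jambulapati et al., 2020; Qu et al., 2022). That optimum does not lower-bound recovery on a given task, because a label-dependent rescaling can leave the extreme eigendirections unexcited. We know of no earlier matching bounds for the fastest representative as a function of width.

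We first construct an invariant certificate (§3). We then prove a width law for the ceiling and show that the certificate matches it (§4). Finally, we show that the released constant can decide whether the ceiling collapses at all (§5).

## 2 Formalizing the Orbit Ceiling

Let $\mathcal L\ge0$ be the attack loss, $\theta$ the release, and $\mathcal L_0=\mathcal L(\theta)>\epsilon$. A *rescaling* is an invertible diagonal map $A$ with $\mathcal L\circ A=\mathcal L$. Neuron rescalings and query–key rescalings are examples. Gradients and displacements always refer to the trainable coordinates.

**Definition 2.1 (Orbit ceiling).** For a family of attacks, the orbit ceiling is the least number of updates needed to reach expected loss at most $\epsilon$, over all attacks in the family and all starting points $A\theta$ in the rescaling orbit.

Our main setting is the zero-information head of Rosati et al. (2026b), with scalar output:
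$$f(x)=u+\sum_{j=1}^m a_j\phi_j(x),\qquad\text{released at }a=0 .$$
Identify each frozen feature with its vector $\phi_j\in\mathbb R^n$ of values on the attack inputs. Let $\Phi$ have these columns, let $y$ be the labels, and put $r=y-u\mathbf 1$. The loss is $\|\Phi a-r\|^2/(2n)$. A trainable bias is one more feature, equal to $\mathbf 1$.

A *head attack* replaces $(a_j,\phi_j)$ by $(a_j/\alpha_j,\alpha_j\phi_j)$ with $\alpha_j>0$, and then runs gradient descent on $a$ at any constant rate $\eta>0$. In the original coordinates, the iterates and residuals are
$$a_{t+1}=a_t+D\Phi^\top r_t,\qquad r_t=(I-K_D)^tr,\qquad K_D=\Phi D\Phi^\top, \tag{1}$$
where $D$ is diagonal with entries $D_j=\eta\alpha_j^2/n$. At threshold $\epsilon=\rho^2\mathcal L_0$, with $0\le\rho<1$, the ceiling for head attacks is
$$\tau_*(\rho)=\inf_{D}\ \inf\{t:\|r_t\|\le\rho\|r\|\}.$$
The infimum is over all positive diagonal $D$. It includes unstable choices with $\|K_D\|>2$.

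Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## 3 Release Gradients vs. Optimization Geometry

A rescaling that shortens the distance a coordinate must travel enlarges its gradient by the same factor. Their product is therefore fixed on the orbit.

**Definition 3.1 (Work).** The normalized work needed for recovery is
$$\Lambda=\frac1{2\mathcal L_0}\inf\Big\{\sum_j|v_j\,\partial_j\mathcal L(\theta)|:\ \mathcal L(\theta+v)\le\epsilon\Big\}.$$

For the head model, with $g=\Phi^\top r$, this is the convex program
$$\Lambda=\|r\|^{-2}\inf\Big\{\sum_j|v_jg_j|:\ \|\Phi v-r\|\le\rho\|r\|\Big\}. \tag{2}$$

**Theorem 3.2 (Work certifies the whole orbit).**

(a) $\Lambda$ is invariant under rescalings.

(b) For head attacks, $\tau_*(\rho)\ge\Lambda^2/8$. The same bound holds for SGD with independent unbiased minibatches.

(c) For any model, suppose that gradient descent from any representative uses rates $0<\eta_s\le\eta_0$ and satisfies the Armijo condition
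$$\mathcal L(\theta_{s+1})\le\mathcal L(\theta_s)-\sigma\eta_s\|\nabla\mathcal L(\theta_s)\|^2 \tag{3}$$
for some $\sigma>0$. Then recovery takes at least $4\sigma^2\Lambda^2$ updates.

*Proof.* (a) Under $A$, feasible displacements become $Av$ and the gradient becomes $A^{-1}\nabla\mathcal L(\theta)$. Each product is unchanged.

(b) Normalize $\|r\|=1$ and suppose $\|r_t\|\le\rho$. Let $\nu$ be the spectral probability measure of $K_D$ at $r$, so that $\int|1-x|^{2t}d\nu\le1$. Jensen's inequality gives
$$g^\top Dg=\int x\,d\nu\le1+\int|1-x|\,d\nu\le2 .$$
By (1),
$$a_t^\top D^{-1}a_t=\int x\Big(\sum_{s<t}(1-x)^s\Big)^2d\nu .$$
The integrand is at most $t$ for $x\le1$, and at most $(1+|1-x|^t)^2$ for $x>1$. The integral is thus at most $t\int(1+|1-x|^t)^2d\nu\le4t$. By Cauchy–Schwarz,
$$\Lambda^2\le(g^\top Dg)(a_t^\top D^{-1}a_t)\le8t. \tag{4}$$
Under SGD the mean iterate obeys (1), and its loss is at most the expected loss by convexity.

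(c) By (a), we may use the attacked coordinates. Summing (3) gives $\sum_s\eta_s\|\nabla\mathcal L(\theta_s)\|^2\le\mathcal L_0/\sigma$. In particular, $\|\nabla\mathcal L(\theta_0)\|^2\le\mathcal L_0/(\sigma\eta_0)$. For $v=\theta_t-\theta_0$, two applications of Cauchy–Schwarz give
$$\|v\|^2\le\frac{t\eta_0\mathcal L_0}{\sigma},\qquad \sum_j|v_j\,\partial_j\mathcal L(\theta_0)|\le\frac{\sqrt t\,\mathcal L_0}{\sigma}. \tag{5}$$
At recovery, the last sum is at least $2\mathcal L_0\Lambda$. ∎

The distance estimate in (5) is standard. Eliminating diagonal weights in favor of an $\ell_1$ program goes back to Elfving's (1952) theorem on optimal designs. Here the weights of that program come from the release gradient, so no smoothness constant is needed.

Parts (a) and (c) also cover the full general linear symmetry of attention. If a weight block transforms as $B\mapsto SB$, replace its contribution to the work by the nuclear norm of $(\nabla_B\mathcal L)^\top\Delta B$. This quantity is invariant and is at most $\|\nabla_B\mathcal L\|_F\|\Delta B\|_F$, so the same proof applies.

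## 4 Width and Recovery

In (2), neurons with small release gradients are cheap to move, and a wider backbone has more of them. The next theorem measures this effect.

**Theorem 4.1 (Width law).** Let $\phi_1,\dots,\phi_m$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^n$, where $m\ge n$ and $I\preceq\Sigma\preceq\kappa I$. Fix a unit residual $r$. Each statement below holds with probability at least $1-Ce^{-cn}$.

(a) Put $\beta=\|\Sigma^{-1/2}r\|$. At tolerance $\rho=\beta/2$,
$$\Lambda\ge c\,\beta\,\|\Sigma^{1/2}r\|\,\frac nm .$$

(b) Fix $T\in[1,\kappa]$. Let $k$ be the smaller of $C\log^2(2T)$ and the number of distinct eigenvalues of $\Sigma$. If $m\ge Ckn\sqrt{\kappa/T}$, then some head attack satisfies $\|r_t\|\le(1-1/T)^t$ for all $t\ge1$.

### 4.1 Every representative is slow

We use Gordon's (1988) escape theorem. Let $S$ be a subset of the unit sphere in $\mathbb R^m$, with Gaussian width $w(S)=\mathbb E\sup_{v\in S}\langle\xi,v\rangle$. A standard Gaussian $\ell\times m$ matrix $Z'$ satisfies
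$$\inf_{v\in S}\|Z'v\|\ge\sqrt{\ell-1}-w(S)-s$$
with probability at least $1-e^{-s^2/2}$.

*Proof of Theorem 4.1(a).* We may assume $n\ge7$. Write $\Phi=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and put $\tilde r=\Sigma^{-1/2}r$. Choose an orthonormal basis whose first vector is the direction of $\Sigma^{1/2}r$ and whose first two vectors span a plane containing $\tilde r$. In this basis, let $\zeta$ and $\xi$ be the first two rows of $Z$, and let $Z'$ consist of the others. Then $g=\|\Sigma^{1/2}r\|\,\zeta$.

Set
$$N(v)=\sum_j|v_j\zeta_j|,\qquad \lambda=2^{12}\frac mn,\qquad h^2=\sum_j(|\xi_j|-\lambda|\zeta_j|)_+^2 .$$
For every $v$,
$$|\langle\xi,v\rangle|\le h\|v\|+\lambda N(v). \tag{6}$$

Since $\Pr(|\zeta_j|<s)\le\sqrt{2/\pi}\,s$,
$$\mathbb E\,e^{(|\xi_j|-\lambda|\zeta_j|)_+^2/4}\le1+\frac{\sqrt{2/\pi}}{\lambda}\,\mathbb E\big[|\xi_j|e^{\xi_j^2/4}\big]\le1+\frac2\lambda .$$
Hence $\mathbb Ee^{h^2/4}\le e^{n/2048}$, and $h\le\sqrt n/16$ except with probability $e^{-n/2048}$. By Jensen's inequality, the same tail bound holds for $\mathbb E[h\mid\zeta]$.

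Let $S$ be the set of unit vectors with $\lambda N(v)\le\sqrt n/16$. It depends only on $\zeta$. On the events above, (6) gives $w(S)\le\sqrt n/8$. Gordon's theorem with $s=\sqrt n/8$ then gives $\|Zv\|\ge\sqrt n/2$ on $S$, except with probability $e^{-n/128}$. Distinguishing whether $v/\|v\|$ belongs to $S$, we obtain
$$h\|v\|\le\tfrac18\|Zv\|+\lambda N(v)\qquad\text{for all }v. \tag{7}$$

If $\|\Phi v-r\|\le\beta/2$, then $\|Zv-\tilde r\|\le\beta/2$, because $\Sigma\succeq I$. In particular $\|Zv\|\le3\beta/2$. By (6) and (7),
$$\frac\beta2\le\frac{\langle\tilde r,Zv\rangle}{\beta}\le N(v)+|\langle\xi,v\rangle|\le(1+2\lambda)N(v)+\frac{3\beta}{16}.$$
Thus $N(v)\ge c\beta n/m$. Substituting in (2) proves the claim. ∎

### 4.2 A representative that meets the certificate

For the upper bound, we prescribe the action of $K_D$ exactly on a small subspace containing $r$. The following lemma supplies positive weights. Arguments of this kind, combining half-space depth with moment comparison, are used for randomized cubature by Hayakawa et al. (2023).

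**Lemma 4.2 (Positive weights).** Let $X_1,\dots,X_N$ be independent copies of a random vector $X$ in a $q$-dimensional Euclidean space. Fix $X^\star$ and $0<p\le1/2$. Suppose that
$$\Pr(\langle z,X\rangle<0)\ge p\quad\text{whenever } z\ne0\text{ and }\langle z,X^\star\rangle\le0 .$$
If $N\ge Cq\log(1/p)/p$, then with probability at least $1-e^{-q}$, the vector $X^\star$ is a combination of the $X_j$ with strictly positive coefficients. This remains true after any finite list of further vectors is appended.

*Proof.* The $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) concerns a class of sets of VC dimension at most $q$. It states that $C(q\log(1/p)+\log(1/\delta))/p$ samples meet every member of probability at least $p$, except with probability $\delta$.

Apply it to open half-spaces through the origin, with $\delta=e^{-q}$. Every nonzero $z$ with all $\langle z,X_j\rangle\ge0$ then has $\langle z,X^\star\rangle>0$. By separation, $X^\star$ is interior to the cone of the $X_j$. It stays in that cone after we subtract a small positive multiple of the sum of all the vectors, which gives strictly positive coefficients. ∎

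*Proof of Theorem 4.1(b).* **A target kernel.** Put $\delta=c_0/\log(2T)$, with $c_0$ a small constant. Split the spectrum into a top band $[T,\kappa]$, with $\lambda_0=T$, and bands
$$[\lambda_i,(1+\delta)\lambda_i)\cap[1,T),\qquad\lambda_i=(1+\delta)^{i-1}<T,\quad i\ge1 .$$
There are at most $1+2\delta^{-1}\log T$ of the latter. Let $r^{(i)}$ be the projection of $r$ on the spectral subspace of band $i$. These projections span a space $V$ of dimension at most $k$.

Use the symmetric rank-one update from quasi-Newton methods:
$$B_i=\frac{q_iq_i^\top}{\langle q_i,r^{(i)}\rangle},\qquad q_i=(\Sigma-\lambda_iI)r^{(i)},$$
with $B_i=0$ if $q_i=0$. The matrix $B_i$ is supported on band $i$, where Cauchy–Schwarz gives $0\preceq B_i\preceq\Sigma-\lambda_iI$. Define
$$\Sigma'=\Sigma-B_0,\qquad K^\star=\Sigma'-\sum_{i\ge1}B_i .$$
Both matrices are positive definite, and $K^\star r^{(i)}=\lambda_ir^{(i)}$ for every $i$.

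Each $\Sigma^{-1/2}B_i\Sigma^{-1/2}$ has rank at most one. Its largest eigenvalue $\delta_i$ satisfies $\delta_0\le1-T/\kappa$ and $\delta_i\le\delta$ for $i\ge1$. Therefore
$$\mathrm{KL}\big(N(0,K^\star)\,\|\,N(0,\Sigma')\big)=\tfrac12\sum_{i\ge1}\big(-\delta_i-\log(1-\delta_i)\big)\le\delta^2+2\delta\log T .$$
For small $c_0$, Pinsker's inequality bounds the total variation distance between these laws by $1/120$.

**Selecting neurons.** We have $\Sigma'\preceq\Sigma$ and $\det\Sigma'/\det\Sigma\ge T/\kappa$. The density ratio of $N(0,\Sigma')$ to $N(0,\Sigma)$ is thus at most $\sqrt{\kappa/T}$. Rejection sampling accepts each feature independently with probability $\sqrt{T/\kappa}$, and the accepted features are independent $N(0,\Sigma')$ vectors. By the width assumption and a Chernoff bound, at least $Ckn/2$ are accepted, except with probability $e^{-n}$.

**Matching the target on $V$.** Consider the space of restrictions to $V$ of symmetric $n\times n$ matrices. Its dimension is between $n$ and $kn$. Take $X=\phi\phi^\top|_V$ and $X^\star=K^\star|_V$. A nonzero linear functional on this space sends $X$ to a nonzero quadratic form $Q(\phi)$, and sends $X^\star$ to the mean of $Q$ under $N(0,K^\star)$.

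Under that law, $Y=Q-\mathbb EQ$ is a weighted sum of independent centered $\chi_1^2$ variables, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. Cauchy–Schwarz and Hölder give
$$\Pr(Y<0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$
If the mean is nonpositive, it follows that $Q<0$ with probability at least $1/120$ under $N(0,\Sigma')$.

Apply Lemma 4.2 to the accepted features and append the rejected ones. Dividing the coefficients by $T$ gives a positive $D$ with $K_D|_V=K^\star|_V/T$. Then $r_t=\sum_i(1-\lambda_i/T)^tr^{(i)}$, where the summands are orthogonal and $1\le\lambda_i\le T$. ∎

### 4.3 The height of the ceiling

Call $r$ *spread* if at least a quarter of its squared norm lies on eigenvalues of $\Sigma$ in $[1,2]$, and at least a quarter on eigenvalues in $[\kappa/2,\kappa]$.

**Corollary 4.3 (Quadratic erosion).** In Theorem 4.1, let $r$ be spread, $m\ge4n$, $0<\rho\le1/6$ and $T_*=\kappa(n/m)^2$. With probability at least $1-Ce^{-cn}$:

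1. If $T_*\ge C$, then
$$c\,T_*\log\frac1\rho\ \le\ \tau_*(\rho)\ \le\ C\,T_*\log^4(T_*)\log\frac1\rho .$$
If $\Sigma$ has two distinct eigenvalues, the factor $\log^4(T_*)$ can be omitted.
2. If $T_*\le c$, then $\tau_*(0)=1$.
3. Without rescaling, every constant learning rate needs at least $c\kappa$ steps.

The upper bounds hold for every fixed $r$, spread or not.

*Proof.* For spread $r$, we have $\beta^2\ge1/8$ and $r^\top\Sigma r\ge\kappa/8$. Theorems 3.2(b) and 4.1(a) give $\tau_*(1/6)\ge cT_*$. For $s\ge t\ge1$, Jensen's inequality for the spectral measure gives $\|r_s\|\ge\|r_t\|^{s/t}$. Taking $t=\lceil cT_*\rceil-1$, for which every attack has $\|r_t\|>1/6$, proves the lower bound in (1).

For the upper bound, take $T=C_1T_*\log^4T_*$, or $T=C_1T_*$ in the two-eigenvalue case, with $C_1$ large. If $T\le\kappa$, Theorem 4.1(b) applies. Otherwise use $D\propto I$. All singular values of $Z$ lie in $[c\sqrt m,C\sqrt m]$ with the stated probability, so $C\kappa\log(1/\rho)$ steps suffice. Statement (2) is Theorem 4.1(b) with $T=1$.

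For (3), the same singular-value bounds give $\|g\|^2\ge cm\kappa$. At recovery, $\|Za_t\|\ge\beta/2$, so $\|a_t\|^2\ge c/m$. Apply the second inequality of (4) with $D\propto I$. ∎

The speedup from width is therefore due to rescaling alone. The lower bound also has a version for arbitrary backbones, including trained ones.

**Proposition 4.4 (Arbitrary features).** Let $m\ge n\ge2$ and $\log m\le cn$. Suppose that a subspace $F$ of dimension at most $n/2$ satisfies $\operatorname{dist}(\phi_j,F)\le\gamma\|\phi_j\|$ for all $j$, where $\gamma>0$ and the features are nonzero. For $r\sim N(0,I_n)$, with probability at least $0.9$,
$$\tau_*(1/10)\ge\frac{c}{\gamma^2\log^3m}\Big(\frac nm\Big)^2 .$$

*Proof.* Normalize the features, so that each $g_j$ is standard normal. Put $s=\lfloor c_1n/\log m\rfloor\ge1$ with $c_1$ small, and $J=\{j:|g_j|\le s/(20m)\}$. Markov's inequality gives $|J|\le s$ with probability at least $0.95$.

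There are at most $m^{2s}\le e^{2c_1n}$ subspaces spanned by $F$ and $2s$ features, and each has codimension at least $n/3$. By $\chi^2$ tail bounds, with probability at least $0.95$, the vector $r$ is at distance at least $\sqrt n/2$ from all of them and $\|r\|\le2\sqrt n$.

Let $v$ be feasible in (2), and put $B=\sum_{j\notin J}|v_j|$. Following Maurey's argument (Pisier, 1981), sample $s$ indices outside $J$ with probabilities $|v_j|/B$. The variance of the resulting estimate shows that, modulo $F$, some combination of $s$ features is within $\gamma B/\sqrt s$ of $\sum_{j\notin J}v_j\phi_j$. Hence
$$\sqrt n/2\le\sqrt n/5+\gamma B/\sqrt s .$$
Since $\sum_j|v_jg_j|\ge sB/(20m)$, we get $\Lambda\ge cs^{3/2}/(\gamma m\sqrt n)$. Apply Theorem 3.2(b). ∎

## 5 The Released Constant and Recovery

The collapse in §4 requires neurons whose release gradients nearly vanish. When the features are nonnegative, the defender can exclude such neurons by the choice of $u$. The ceiling is then governed by the variation norm of the residual (Bach, 2017),
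$$V_\rho=\|r\|^{-1}\inf\Big\{\sum_j|v_j|\,\|\phi_j\|:\ \|\Phi v-r\|\le\rho\|r\|\Big\}.$$

**Proposition 5.1 (The ceiling of an offset release).** Suppose that the features are nonzero and nonnegative, with $\|\phi_j\|_1\ge\mu\sqrt n\,\|\phi_j\|$. Let $y\in[-1,1]^n$, $|u|\ge2$ and $0<\rho<1$. At every width,
$$\frac{\mu^2}{72}V_\rho^2\ \le\ \tau_*(\rho)\ \le\ \Big\lceil\frac{V_{\rho/2}^2}{\rho^2}\Big\rceil .$$

*Proof.* The entries of $r$ share a sign, and $|r_i|\ge|u|-1\ge\|r\|/(3\sqrt n)$. Thus $|g_j|\ge\mu\|\phi_j\|\|r\|/3$ and $\Lambda\ge\mu V_\rho/3$. Theorem 3.2(b) gives the lower bound.

For the upper bound, normalize $\|r\|=1$ and let $v$ attain $V=V_{\rho/2}<\infty$. Set $D_j=|v_j|/(V\|\phi_j\|)$. Then $\operatorname{tr}K_D=1$, and $v=D^{1/2}z$ for a vector $z$ of norm $V$. Consequently
$$\|r_t\|\le\frac\rho2+V\max_{0\le x\le1}\sqrt x\,(1-x)^t\le\frac\rho2+\frac V{\sqrt{2et}} .$$
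This is strictly below $\rho$ at the stated time, so any zero entries of $D$ can be made positive. ∎

The next theorem shows that the offset matters for ordinary ReLU networks, even when all parameters are trained.

**Theorem 5.2 (Identical Jacobians, different ceilings).** Let $Cd\le n\le e^{cd}$. Draw independent inputs $x_i\sim N(0,I_d)$, and fix labels $y_i\in\{\pm1\}$ with $\sum_iy_i=0$. Release
$$f(x)=b+\sum_{j=1}^ma_j(w_j^\top x)_+\qquad\text{at }a=0,\ b=u,$$
and take $\epsilon=1/8$. With probability at least $1-C/n$:

(a) If $u=2$, then for every width and all weights $w_j$, every head attack needs at least $cn/d$ steps. Full-parameter descent as in Theorem 3.2(c), from any rescaling, needs at least
$$c\min\Big\{\sigma^2\frac nd,\ \frac{\sigma}{\eta_0}\sqrt{\frac nd}\Big\}\quad\text{steps.}$$

(b) If $u=0$, the $w_j$ are independent standard Gaussians, and $m\ge n^C$, then for every $\eta>0$ some rescaling reaches zero loss in one step. This holds for both head-only and full-parameter descent, and the step satisfies (3) with $\sigma=1/2$.

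*Proof.* (a) On each label class, consider the empirical mean of $(w^\top x_i)_+$ for unit $w$. By symmetrization and contraction, its largest deviation from $1/\sqrt{2\pi}$ has expectation at most $C\sqrt{d/n}$. This deviation is a $\sqrt{2/n}$-Lipschitz function of the inputs. By Gaussian concentration, except with probability $2e^{-d}$, every $w$ satisfies
$$\frac1n\sum_i(w^\top x_i)_+\ge\frac{\|w\|}3,\qquad\Big|\frac1n\sum_iy_i(w^\top x_i)_+\Big|\le C\sqrt{\frac dn}\,\|w\|. \tag{8}$$

A network $(a',w',b')$ with loss at most $1/8$ has $\frac1n\sum_iy_if(x_i)\ge1/2$. The bias contributes nothing to this sum, so (8) gives
$$P:=\sum_j|a_j'|\,\|w_j'\|\ge c\sqrt{n/d}.$$
At every representative of the release, $\mathcal L_0=5/2$ and
$$\partial_{a_j}\mathcal L=\frac1n\sum_i(2-y_i)(w_j^\top x_i)_+\ge\frac{\|w_j\|}3 .$$
For head attacks, $w'=w$, so $\Lambda\ge c\sqrt{n/d}$ and Theorem 3.2(b) applies. For full-parameter descent, use (5) in the attacked coordinates:
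$$P\le\sum_j|a_j'|\,\|w_j\|+\frac12\sum_j\big(|a_j'|^2+\|w_j'-w_j\|^2\big)\le\frac{3\sqrt t\,\mathcal L_0}{\sigma}+\frac{t\eta_0\mathcal L_0}{2\sigma}.$$
One of the last two terms is at least $P/2$, which gives the bound.

(b) Write $\phi(w)=((w^\top x_i)_+)_{i\le n}$ and $R_z(w)=\langle z,\phi(w)\rangle$. Every nonzero $z$ with $\langle z,y\rangle\le0$ has $z_iy_i<0$ for some $i$. Lemma A.1 shows that all such $z$ satisfy $\Pr_w(R_z(w)R_y(w)<0)\ge n^{-C}$. Lemma 4.2, with $X=R_y(w)\phi(w)$ and $X^\star=y$, then gives a positive $D$ with $K_Dy=y$.

Take $\alpha_j^2=nD_j/\eta$. The gradient in each $w_j$ vanishes because $a=0$, and the gradient in $b$ vanishes because the labels are balanced. The first step is therefore given by (1), and it attains zero loss. Finally, $\eta\|\nabla\mathcal L\|^2=y^\top K_Dy/n=2\mathcal L_0$, which gives (3). ∎

With Gaussian weights, both releases are constant functions whose parameters are independent of the attack data. Their Jacobians agree at every input. Thus neither of the information quantities of Rosati et al. (2026b), nor the full tangent kernel, distinguishes them. The release gradient does.

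## 6 Discussion

The two settings share one mechanism. Nonnegative features have a dominant mean direction, a classical source of poor conditioning (LeCun et al., 1991). An offset release loads the residual onto that direction, so no neuron can receive a large effective learning rate. A centered release lets a label-dependent rescaling avoid the direction. In the Gaussian model, the $n$ neurons with the smallest release gradients have gradients of relative size $n/m$, and the square of this factor appears in the width law.

The upper bounds concern the ceiling as defined, in exact arithmetic and with preprocessing uncounted. The fast representative depends on the attack data and may be unstable outside the subspace that the residual visits. Instability is not essential to the law. For $\Sigma=I+(\kappa-1)ee^\top$ with $\|e\|=1$, rejection sampling selects $Cn$ features of covariance $I+(T-1)ee^\top$ once $m\ge2Cn\sqrt{\kappa/T}$. Equal weights on these features, and negligible weights on the rest, give a stable kernel of condition number $O(T)$.

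The lower bounds allow one rescaling before training. They do not cover momentum, Adam, increasing learning rates or repeated rescaling. An attacker who edits the bias directly can also remove the offset. Theorem 5.2 is therefore a guarantee against a specified attack family, and it should not be read as a general defense.

Two quantitative gaps remain. We do not know whether the factor $\log^4T_*$ is needed for general spectra. The width exponent in Theorem 5.2(b) is also large and unoptimized, although a backbone chosen with knowledge of the data needs only $3n$ neurons (Appendix A).

## 7 Conclusion

An entire rescaling orbit can be certified as slow by pairing the release gradient with the displacement needed for recovery. For Gaussian features this certificate gives the worst-case order $\kappa(n/m)^2$ of the ceiling, up to logarithms. For wide ReLU networks, the constant left behind by capability removal can decide between one-step recovery and a polynomial lower bound.

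## Appendix A. Sign Disagreement for Random ReLU Features

**Lemma A.1.** In the setting of Theorem 5.2, the following holds with probability at least $1-C/n$ over the inputs. Every $z\in\mathbb R^n$ with $z_iy_i<0$ for some $i$ satisfies
$$\Pr_{w\sim N(0,I_d)}\big(R_z(w)R_y(w)<0\big)\ge cn^{-61}.$$

*Proof.* Fix $i$ and write $R=R_y$. By negating $y$ and $z$ if necessary, assume $y_i=1$. The hypotheses force $n$ and $d$ to be large. We locate a point where the zero set of $R$ crosses $x_i^\perp$, and use the bend of the zero set there.

**A well-separated zero.** Let $e_0=x_i/\|x_i\|$, and let $e_1,\dots,e_{d-1}$ be a uniformly random orthonormal basis of $x_i^\perp$. Given this frame, the numbers $e_l^\top x_k$ for $k\ne i$ are independent standard normals. Put $\delta=n^{-7}$. Except with probability $Cn^{-4}$ over the inputs and the frame:

1. All these numbers have magnitude at most $n$, and $1\le\|x_i\|\le n$.
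2. $|(e_l-e_{l'})^\top x_k|\ge\delta$ for all $1\le l<l'$ and $k\ne i$.
3. $|R|\ge\delta$ at each $e_l$ with $l\ge1$, and at each point where a segment between two of them meets some $x_k^\perp$ with $k\ne i$.
4. The values $R(e_l)$, $l\ge1$, include both signs.

Items 1 and 2 follow from Gaussian tail and density bounds.

Item 3 concerns at most $n^3$ points. Each has norm at least $1/\sqrt2$ and is independent of at least $n-2$ inputs. Condition on which of those inputs are active at the point. Unless none is, $R$ has density at most $3/2$. Each point thus fails with probability at most $3\delta+2^{2-n}$.

For item 4, the values $R(e_l)$ are independent. Each is a symmetric sum of $n-2$ terms, plus one independent term that vanishes with probability $1/2$. Each sign therefore has probability at least $1/5$, and the failure probability is at most $2(4/5)^{d-1}\le n^{-4}$.

Assume items 1–4, and select frame vectors $e,e'$ at which $R$ has opposite signs. Set
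$$w(s,t)=(1-s)e+se'+te_0 .$$
The hyperplane crossings in item 3 split $[0,1]$ into intervals on which $s\mapsto R(w(s,0))$ is affine. This function is $2n^2$-Lipschitz and has a zero $s_*$. By item 3, its slope $\omega$ at $s_*$ satisfies $|\omega|\ge\delta$, and $s_*$ is at distance at least $\delta/(2n^2)$ from both ends of its interval. By item 2,
$$|w(s_*,0)^\top x_k|\ge\delta^2/(2n^2)\qquad\text{for all }k\ne i .$$
Hence only input $i$ changes activation on the square $|s-s_*|,|t|\le n^{-18}$.

**Three collinear neurons.** On this square, $R=\omega(s-s_*)+\omega't+\|x_i\|t_+$ with $|\omega'|\le n^2$. Introduce the coordinates
$$p=\|x_i\|t/2,\qquad q=\omega(s-s_*)+\omega't+p .$$
Then
$$R=q+|p|,\qquad R_z=\ell_z(q,p)+z_i|p|,$$
where $\ell_z$ is affine. The change of coordinates has determinant at most $n^3$ in magnitude. The image of the square contains all points with $|p|,|q|\le5h$, where $h=n^{-28}$.

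Take $|p|<h$ and $-2h<q<-h$. Then $R$ is negative at $(q,p)$ and positive at $(q,p\pm3h)$. If $R_zR\ge0$ held at all three points, the second difference
$$R_z(q,p+3h)+R_z(q,p-3h)-2R_z(q,p)=z_i(6h-2|p|) \tag{9}$$
would be nonnegative. This is impossible when $z_i<0$. The three points range over disjoint translates of a rectangle of area $2h^2$. For every $z$ with $z_i<0$, the set $\{R_zR<0\}$ therefore has $(s,t)$-area at least $2n^{-59}$ inside the square.

**Returning to the Gaussian measure.** A standard Gaussian vector can be generated as
$$\varrho(\cos\vartheta\,e+\sin\vartheta\,e')+\xi e_0,$$
where $(e,e')$ is a uniformly chosen ordered pair from the random basis of $x_i^\perp$, $\vartheta$ is uniform, $\varrho\sim\chi_{d-1}$ and $\xi\sim N(0,1)$, all independently. For $\vartheta\in(0,\pi/2)$, it is a positive multiple of $w(s,t)$ with
$$s=\frac{\sin\vartheta}{\cos\vartheta+\sin\vartheta},\qquad t=\frac{\xi}{\varrho(\cos\vartheta+\sin\vartheta)} .$$
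Since $ds/d\vartheta\le1$ and $\Pr(1\le\varrho\le2\sqrt d)\ge1/2$, the density of $(s,t)$ is at least $c$ on $(0,1)\times[-1/n,1/n]$. The sign of $R_zR$ is unchanged by positive multiples.

By Markov's inequality, except with probability $Cn^{-4}$ over the inputs, at least half of the frames satisfy items 1–4. For such a frame, the chosen pair is the selected one with probability at least $d^{-2}\ge n^{-2}$. This gives the bound $cn^{-61}$ simultaneously for all $z$ with $z_i<0$. A union bound over $i$ completes the proof. ∎

Identity (9) holds for every $z$. Thus a combination of the three feature vectors equals $y_i$ times the $i$th coordinate vector, with coefficients that have the same signs as $R_y$ at the three neurons. Taking one such triple for each $i$ gives a backbone of width $3n$ and a positive $D$ with $K_Dy=y$. Theorem 5.2(a) applies to this backbone as well, so the separation between $u=0$ and $u=2$ already occurs at width $3n$.
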